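# Sharp learning curves for linear classification on hierarchical tree data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier trained to recover the root of a broadcast tree from its $N$ leaves is one of the simplest models of learning from hierarchical data. Garnier-Brun, Kulka and Lucibello predicted its learning curve by a replica computation that treats the fluctuations transverse to the census (the majority rule) as independent Gaussian noise. For logistic and similar losses, at any fixed ridge, we prove their limiting curves. We refine them into a formula for the excess error over the census whose *relative* error vanishes, up to $N^{3/2}$ samples. The plateau between the two descents turns out to be a valley, with its bottom at a new scale $N^{1-\log_2 r}$, where $r\in(1,2)$ is the Kesten–Stigum parameter. We also settle the two regimes they left open. At $r=\sqrt2$, learning occurs on the scale of $\frac12\log_2N$ samples. For $r>\sqrt2$, up to the bottom of the valley, the deterministic formula fails: the rescaled excess error remains random, and we find its limit law.

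## I. Introduction

Exact learning curves in high dimension are usually obtained by replacing the inputs with Gaussian vectors, a step that is justified for many weakly dependent distributions [1,2]. Hierarchical data [3] resist this replacement, since a single random event near the top of the hierarchy affects a positive fraction of the inputs. Garnier-Brun, Kulka and Lucibello [4] studied this difficulty for the broadcast process on a binary tree [5,6]. Their hybrid replica theory keeps the law of the census exact and assumes an independent Gaussian transverse field. For $1<r<\sqrt2$ and weak regularization, it predicts a first descent at a sublinear number of samples $P_\star$, then a plateau at the census error, then a peak at $P\asymp N$. The Gaussian assumption is not proved there, and the onset of learning for $r\ge\sqrt2$ is left open.

Related non-Gaussian descriptions exist for factor mixtures [7], random features [8] and, conditionally on a comparison principle, concentrated designs [9]. The closest rigorous result is that of Zhang, Louart, Tiomoko and Liao [10]. It requires $P\asymp N$, a bounded covariance and a Poincaré inequality, and broadcast data violate the last two conditions. Moreover, an additive $o(1)$ approximation of the error cannot resolve a plateau. Approximations with small relative error are known for ridge regression [11,12], where the estimator and its risk are explicit.

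In this work, we determine the excess classification error over the census to leading order, even where it is polynomially small in $N$. This proves the limiting curves of Ref. [4], locates the minimum between the descents, and shows that the peak exists at every fixed ridge. It also identifies exactly where the excess error stops being self-averaging. We use the covariance spectrum and the overlap tree of Ref. [4], El Karoui's leave-one-out method [13], self-concordance [14] and Mendelson's small-ball method [15]. The new ingredients are cavity estimates that hold uniformly in $P$ and a second-order expansion of the classification error around the census.

Section II describes the data, Sec. III states the learning curves, and Sec. IV discusses their limitations. The proofs are in the appendices.

## II. Broadcast data

### A. The model

Consider a binary tree of depth $\ell$, with $N=2^\ell$ leaves and a uniform root spin $y=\pm1$. Every other vertex $v$, with parent $v^-$, has spin $x_v=\eta_vx_{v^-}$. The signs $\eta_v$ are independent and equal $-1$ with probability $\varepsilon<1/2$. Put $\theta=1-2\varepsilon$ and $r=2\theta^2$. We fix $1<r<2$, since for $r\le1$ no estimator beats chance as $\ell\to\infty$ [6].

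A linear classifier depends on the root and the leaves $\boldsymbol x$ only through the unit vector $a=y\boldsymbol x/\sqrt N$, so we may take $y=1$. The test error of $w\in\mathbb R^N$ is
$$\mathcal E(w)=\mathbb P(a\cdot w<0)+\tfrac12\mathbb P(a\cdot w=0).$$
The census corresponds to $w=\mathbf 1$. The normalized census $c_\ell=(2\theta)^{-\ell}\sum_{i}x_i$, summed over the leaves, is a martingale. It converges in $L^2$ to a variable $c$ of mean one and variance $\gamma=(1-\theta^2)/(r-1)$ [4,5].

Limits are taken as $\ell\to\infty$, and $\zeta$ is an independent standard Gaussian with distribution function $\Phi$. Constants $C$ do not depend on $\ell$ or on the number of samples. We write $\|u\|_Q^2=u^\top Qu$. For a random variable $Y$, the notation $Y\lesssim t$ means that $\|Y\|_{L^k}\le C_kt$ for every finite $k$.

### B. Exact statistics

#### 1. Fluctuations of the leaves

Let $M=\mathbb E[aa^\top]$, so that $\operatorname{Tr}M=1$, and define
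$$P_\circ=\theta^{-2\ell}=N^{1-\log_2r}.$$
The spectrum of $M$ follows from Ref. [4]. The vector $\mathbf 1$ has the top eigenvalue, $\mathbb E[c_\ell^2]/P_\circ$. For each vertex $v$ of depth $j<\ell$, let $e_v$ be the normalized difference of the indicators of the leaves below its two children. It has eigenvalue
$$M_j=\gamma(r^{-j}-r^{-\ell})/P_\circ\asymp r^{-j}/P_\circ .$$
The spectral measure of $NM$ tends to $\rho=\sum_{k\ge1}2^{-k}\delta_{\gamma(r^k-1)}$, which has mean one. The onset scale of Ref. [4] is
$$P_\star=P_\circ^2\sum_{j<\ell}2^jM_j^2 .$$
It is of order $N^{1-2\log_2r}$ for $r<\sqrt2$ and of order one for $r>\sqrt2$. At $r=\sqrt2$ we have $\gamma^2=1/2$, so $P_\star\sim\ell/2$.

With $\perp$ denoting projection orthogonally to $\mathbf 1$, a margin splits as $a\cdot w=m(w)c_\ell+a\cdot w_\perp$. We use the order parameters
$$m(w)=\mathbb E[a\cdot w],\qquad q_j(w)=M_j\!\!\sum_{\text{depth}(v)=j}\!\!(e_v\cdot w)^2,\qquad q(w)=\sum_jq_j(w)=\|w_\perp\|_M^2 .$$

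Telescoping along each path from the root gives
$$a=b_0+\sum_{v\ne0}Z_vb_v,\qquad Z_v=\frac{x_{v^-}(\eta_v-\theta)}{\sqrt{1-\theta^2}} .$$
Here $b_0=\mathbb E a$. For $v$ of depth $j\geq1$, $b_v$ is $\theta^{\ell-j}\sqrt{(1-\theta^2)/N}$ times the indicator of the leaves below $v$. In breadth-first order, the $Z_v$ are bounded martingale differences whose conditional variance is *exactly* one. In particular $M=\sum_vb_vb_v^\top$, including $v=0$. Put $\Lambda(u)=\sum_v(b_v\cdot u)^4$.

**Lemma 1.** *Let the vector $u$ and the matrix $Q$ be deterministic.*

*(a) $a\cdot u\lesssim\|u\|_M$ and $\|Qa\|\lesssim(\operatorname{Tr}QMQ^\top)^{1/2}$.*

*(b) $\operatorname{Var}(a^\top Qa)\le C\|M^{1/2}QM^{1/2}\|_F^2$.*

*(c) If $u\perp\mathbf 1$, $\|u\|_M^2\to q$ and $\Lambda(u)\to0$, then $(c_\ell,a\cdot u)\Rightarrow(c,\sqrt q\,\zeta)$.*

Let $X_v=a\cdot e_v/\sqrt{M_j}$. This is a normalized difference of two subtree censuses. For a fixed vertex of depth $j$, it therefore converges in $L^2$ to a variable that we denote $X_j$.

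**Lemma 2.** *Let $f$ be bounded and Lipschitz. Then $\mathbb E[f(c_\ell)X_v]=0$, and $\mathbb E[f(c_\ell)X_vX_{v'}]=0$ for $v\ne v'$. The average $\mathbb E[f(c_\ell)X_v^2]$ depends on $v$ only through its depth $j$, and converges to $\mathbb E[f(c)X_j^2]$ uniformly in $j<\ell$. This limit tends to $\mathbb Ef(c)$ as $j\to\infty$.*

#### 2. The census near the decision boundary

Define $\Psi(\sigma)=\mathbb P(c+\sigma\zeta<0)$, so that $\Psi(0)$ is the limiting census error.

**Proposition 3.** *(a) The variable $c$ has an entire density $p$, and $p'(0)>0$. The function $\Psi$ is strictly increasing, with $\Psi(\sigma)-\Psi(0)\sim p'(0)\sigma^2/2$ as $\sigma\to0$.*

*(b) The numbers*
$$\pi_j=\frac1\pi\int_0^\infty t\,\mathbb E[X_j^2\sin(tc)]\,dt$$
*are finite and tend to $p'(0)$. For any sequence of weights with $m(w)=1$ and $q(w)\to0$,*
$$\mathcal E(w)-\mathcal E(\mathbf 1)=\frac12\sum_{j<\ell}\pi_jq_j(w)+o(q(w))+O\big((2\theta)^{-\ell}\big).\tag{1}$$

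Part (b) assumes no Gaussian behavior of the transverse field. Its last term is of the order of the lattice spacing of $c_\ell$.

## III. A rigorous learning theory

Given $P$ independent samples $a^1,\dots,a^P$, let $\hat w$ minimize
$$F(w)=\sum_{\nu=1}^PV(a^\nu\cdot w)+\frac\lambda2\|w\|^2,$$
with $\lambda>0$ fixed. We assume that $V$ is $C^3$ and that, for some $L$,
$$V\ge0,\qquad -L\le V'<0,\qquad V''>0,\qquad |V'''|\le LV'' .$$
This implies $V''\le L^2$. The logistic loss qualifies with $L=1$. We write $\hat m=m(\hat w)$ and $\hat q=q(\hat w)$, and study the excess error
$$\Delta=\mathcal E(\hat w)-\mathcal E(\mathbf 1),$$
which is a function of the training set. Passing to a subsequence, we may always assume that
$$P/N\to\alpha\in[0,\infty],\qquad P/P_\circ\to s\in[0,\infty].$$
Note that $\alpha>0$ forces $s=\infty$.

### A. The self-averaging regime

For $\chi\ge0$, let $G_\chi(h)\in(0,L]$ be the solution of $G=-V'(h+\chi G)$. Its derivative in $h$ is $G'_\chi=-V''/(1+\chi V'')<0$. Both $G$ and $G'$ are bounded and Lipschitz in $(\chi,h)\in[0,1/\lambda]\times\mathbb R$.

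Given $m\in\mathbb R$ and $q,\chi\ge0$, put $h=mc+\sqrt q\,\zeta$ and
$$J=\mathbb E[cG_\chi(h)],\qquad\Gamma=\mathbb E[G_\chi(h)^2],\qquad\kappa=-\mathbb E[G'_\chi(h)].$$
Consider the system
$$\lambda m=sJ,\qquad\chi=\int\frac{\mu\,d\rho(\mu)}{\lambda+\alpha\kappa\mu},\qquad q=\alpha\Gamma\int\frac{\mu^2\,d\rho(\mu)}{(\lambda+\alpha\kappa\mu)^2}.\tag{2}$$
For $s=\infty$, the first equation means $J=0$. The last two mean $(q,\chi)=(0,1/\lambda)$ for $\alpha=0$, and $(q,\chi)=(0,0)$ for $\alpha=\infty$. For $0<\alpha<\infty$, these are the infinite-depth saddle-point equations of Ref. [4].

Our proof shows that (2) has exactly one solution, at which $J,\Gamma,\kappa$ are now evaluated. Set $m_\ell=m$ if $s=\infty$, and $m_\ell=JP/(\lambda P_\circ)$ otherwise. In both cases $m_\ell>0$. Define
$$\sigma_\ell^2=\frac{P\Gamma}{m_\ell^2}\sum_{j<\ell}\frac{2^jM_j^2}{(\lambda+P\kappa M_j)^2}.\tag{3}$$

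**Theorem 1.** *Let $P\to\infty$, and suppose that $r\le\sqrt2$ or $s=\infty$. Then, in probability, $\hat m\sim m_\ell$, $\hat q/\hat m^2\sim\sigma_\ell^2$, and*
$$\Delta=(1+o(1))\,[\Psi(\sigma_\ell)-\Psi(0)]+O\big((2\theta)^{-\ell}\big).\tag{4}$$
*The last term is negligible compared with the first whenever $P=o(N(2\theta)^\ell)$, and in particular for $P\le N^{3/2}$.*

For $0<\alpha<\infty$, this gives $\mathcal E(\hat w)\to\mathbb E\,\Phi(-mc/\sqrt q)$, which is the hybrid prediction.

For $r\le\sqrt2$ and $s<\infty$, any fixed number of terms in (3) is negligible, and $PM_j\le Cr^{-j}$. Hence
$$\sigma_\ell^2\sim\frac{\Gamma}{J^2}\,\frac{P_\star}{P},\tag{5}$$
with $\Gamma=J^2$ at $s=0$. Thus $P/P_\star\to\tau\in(0,\infty)$ gives $\mathcal E(\hat w)\to\mathbb E\,\Phi(-\sqrt\tau\,c)$. This proves the onset curve predicted for $r<\sqrt2$. It also shows that the same curve holds at $r=\sqrt2$, with $P\sim\frac\tau2\log_2N$.

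### B. Few samples at small noise

In the range not covered by Theorem 1, the transverse field is carried by the top of the tree and depends on the census. There $\alpha=0$, and we put
$$\Gamma_j=\mathbb E[X_j^2G_{1/\lambda}(mc)^2],\qquad\kappa_j=-\mathbb E[X_j^2G'_{1/\lambda}(mc)].$$

**Theorem 2.** *Let $P\to\infty$, $r>\sqrt2$ and $s<\infty$. Then*
$$P\Delta\ \Rightarrow\ \frac{\lambda^2\gamma^2}{2J^2}\sum_{j\ge0}\frac{\pi_j\Gamma_j}{(\lambda r^j+s\gamma\kappa_j)^2}\,\Xi_j,\tag{6}$$
*where the $\Xi_j$ are independent chi-square variables with $2^j$ degrees of freedom. The limit has a density.*

No deterministic sequence is therefore equivalent to $\Delta$ in this range, so the hypothesis of Theorem 1 is necessary. For $s=0$, the limit is $\frac{\gamma^2}2\sum_j\pi_jr^{-2j}\Xi_j$, whatever the loss and the ridge.

It remains to treat bounded $P$. Realize the training samples and a test sample $a^0$ as truncations of infinite trees.

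**Theorem 3.** *Fix $P\ge1$. If $r\le\sqrt2$, then $\mathcal E(\hat w)\to1/2$ in probability. If $r>\sqrt2$, the limits $W^\nu=\lim P_\circ\,a^\nu\cdot a^0$ exist and, in probability,*
$$\mathcal E(\hat w)\to\mathcal E_P:=\mathbb P\Big(\sum_{\nu=1}^PW^\nu<0\ \Big|\ \text{training trees}\Big).$$
*The variable $\mathcal E_P$ is not almost surely constant.*

### C. The valley between the descents

For random quantities, $\asymp$ means that the ratio and its inverse are both tight.

**Corollary.** *For every $1<r<2$ and $\lambda>0$, if $P\to\infty$ and $P\le N^{3/2}$, then*
$$|\Delta|\asymp\begin{cases}\min(1,P_\star/P),&P\le P_\circ,\\ \phi_r(P/N),&P_\circ\le P\le N,\\ N/P,&P\ge N,\end{cases}\qquad\quad\phi_r(x)=\begin{cases}x,&r<\sqrt2,\\ x\log(2/x),&r=\sqrt2,\\ x^{1/\log_2r-1},&r>\sqrt2.\end{cases}$$
*Moreover, $\Delta$ has a strictly positive limit whenever $0<\alpha<\infty$.*

Among diverging sample sizes $P\le N$, the order of $|\Delta|$ is thus smallest exactly when $P\asymp P_\circ$. This minimal order is $N^{-\log_2r}$, $N^{-1/2}\log N$ or $N^{\log_2r-1}$ in the three cases. For $r\le\sqrt2$, Eq. (5) gives the exact profile of the valley,
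$$\Delta\sim\frac{p'(0)\,\Gamma}{2J^2}\,\frac{P_\star}{P}.$$
For $r<\sqrt2$, the bottom lies at the geometric mean of the two scales of Ref. [4], $P_\circ\asymp\sqrt{P_\star N}$. The second descent regains the same order of excess error only at $P\asymp N^{1+\log_2r}$.

## IV. Discussion

The transverse field behaves as independent Gaussian noise when many modes contribute to it, which happens exactly when $r\le\sqrt2$ or $P\gg P_\circ$. Otherwise the top levels of the hierarchy dominate, and the excess error retains the randomness of the training set.

Our results concern a fixed positive ridge and smooth Lipschitz losses, and give no rate for the $o(1)$ term in (4). Once $P$ reaches the order of $N(2\theta)^\ell$, Eq. (4) is only an upper bound. We have also not shown that every $\pi_j$ is positive, so the sign of the limit (6) is not established.

## Appendix A: Fluctuations of the leaves

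*Proof of Lemma 1.* (a) The first bound is Azuma's inequality for the $Z_v$. The second follows by applying it to the rows of $Q$ and using Minkowski's inequality.

(b) We may take $Q$ symmetric. Put $Z_0=1$ and $Q_{vv'}=b_v^\top Qb_{v'}$. The martingale increments of $a^\top Qa$ are
$$2Z_v\sum_{v'<v}Q_{vv'}Z_{v'}+Q_{vv}(Z_v^2-1).$$
The $Z_v$ are bounded and orthonormal. The variance is therefore at most $C\sum_{v,v'}Q_{vv'}^2=C\operatorname{Tr}(QMQM)$.

(c) Fix $j$. The terms of $a\cdot u$ of depth at most $j$ tend to zero. Given the first $j$ generations, the other terms form a martingale with uniformly vanishing increments. Its conditional variances have a deterministic sum, which tends to $q$. The martingale central limit theorem [16] gives $(c_j,a\cdot u)\Rightarrow(c_j,\sqrt q\,\zeta)$. Finally, $\sup_{\ell\ge j}\|c_\ell-c_j\|_{L^2}\to0$ as $j\to\infty$. ∎

*Proof of Lemma 2.* Exchanging the two subtrees below $v$ preserves the law of $a$ and the value of $c_\ell$. It reverses $X_v$, and fixes $X_{v'}$ for every other $v'$ not below $v$. This gives both identities. Such exchanges also act transitively on each depth.

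The variable $X_v^2$ has mean one and depends only on the edges below $v$. Removing the leaves below $v$ from $c_\ell$ gives a variable independent of these edges, and changes $c_\ell$ by $O((2\theta)^{-j})$ in $L^2$. Since $X_v\lesssim1$,
$$\big|\mathbb E[f(c_\ell)X_v^2]-\mathbb Ef(c_\ell)\big|\le C_f(2\theta)^{-j}.$$
Together with the convergence at fixed $j$, this proves the remaining claims. ∎

## Appendix B: The error near the census

We prove Proposition 3. Let $\varphi_w(t)=\mathbb Ee^{it\,a\cdot w}$, and put
$$k_1=\frac{\log2}{\log(2\theta)}>1,\qquad k_2=\frac{2\log(2\theta)}{\log r}>2.$$

**Decay of the characteristic function.** We claim that, if $m(w)=1$ and $q(w)=\sigma^2\le1$, then
$$|\varphi_w(t)|\le Ce^{-t^{k_1}/C}\qquad\text{for }0\le t\le T:=C^{-1}\min\big(\sigma^{-k_2},(2\theta)^\ell\big).\tag{B1}$$
We may assume $t\ge1$. Fix a small constant $\epsilon_0$, and let $j$ be minimal with $t\le\epsilon_0(2\theta)^j$. If the constant in $T$ is large, then $j<\ell$ and $\sigma^2\le\epsilon_0r^{-j}$.

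Given the spins at depth $j$, the subtrees rooted there contribute independently to $a\cdot w$. The subtree of $v$ has variance $S_v(w)^2=\sum(b_{v'}\cdot w)^2$, summed over the strict descendants $v'$ of $v$. The two parts of $w$ satisfy
$$S_v(w-w_\perp)^2=(2\theta)^{-2j}\operatorname{Var}c_{\ell-j}\asymp(2\theta)^{-2j},\qquad\sum_vS_v(w_\perp)^2\le\sigma^2\le\epsilon_02^j(2\theta)^{-2j}.$$
Since $S_v$ is a seminorm, at least half of the vertices have $\epsilon_0/C\le tS_v(w)\le C\epsilon_0$, with $C$ independent of $\epsilon_0$. By Taylor's formula and Azuma's inequality, each of them contributes a factor of modulus at most $1-t^2S_v^2/2+Ct^3S_v^3$. For small $\epsilon_0$, this is bounded away from one. Since $2^j\ge t^{k_1}$, Eq. (B1) follows.

Next let $\omega(x)=\mathbb Ee^{i(tc_\ell+xX_v)}$. This is $\varphi_w(t)$ for a vector $w$ with $\sigma=|x|/t$. Hence (B1) bounds $\omega$ on $[-1,1]$ when $C\le t\le(2\theta)^\ell/C$. As $|\omega'''|\le C$, a second difference gives
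$$|\omega''(0)|\le4x^{-2}\sup_{[-1,1]}|\omega|+Cx\qquad(0<x\le1).$$
Choosing $x=(\sup_{[-1,1]}|\omega|)^{1/3}$, we obtain, uniformly in $v$,
$$\big|\mathbb E[X_v^2e^{itc_\ell}]\big|\le Ce^{-t^{k_1}/C}\qquad\text{for }0\le t\le(2\theta)^\ell/C.\tag{B2}$$

Both bounds pass to the limit $\ell\to\infty$. Since $k_1>1$, the variable $c$ has an entire density, with $p'(0)=\pi^{-1}\int_0^\infty t\,\mathbb E\sin(tc)\,dt$. Lemma 2 and dominated convergence give $\pi_j\to p'(0)$.

**Part (a).** The number of positive spins in successive generations is a Markov chain. Each of its transition laws is a sum of independent Bernoulli variables. Adding one positive parent changes two of their parameters from $\varepsilon$ to $1-\varepsilon$. Each change increases the law in the likelihood-ratio order, because the sum of the other variables has a log-concave mass function. A kernel whose rows increase in this order preserves it [17].

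Start the chain from a root that is positive with probability $1-\varepsilon$, or with probability $\varepsilon$. The limiting normalized censuses have densities $f(x)=(1-\varepsilon)p(x)+\varepsilon p(-x)$ and $f(-x)$. The order passes to weak limits, as one sees by testing it on pairs of disjoint intervals. Therefore
$$f(x')f(-x)\ge f(x)f(-x')\qquad(x<x').$$
Taking $x=-x'$ gives $p(x')\ge p(-x')$ for $x'>0$. Letting $x'\downarrow x$ gives
$$I(x):=f'(x)f(-x)+f(x)f'(-x)\ge0.$$
If $I$ vanished identically, the meromorphic function $f(x)/f(-x)$ would be constant. Then $f$ would be even, whereas its mean is $\theta>0$. Since $2\theta c$ has density $f*f$, we conclude that
$$p'(0)=(2\theta)^2(f*f)'(0)=2\theta^2\int I>0.$$
The statements on $\Psi$ now follow from
$$\Psi(\sigma)-\Psi(0)=\int_0^\infty\Phi(-x/\sigma)\,[p(x)-p(-x)]\,dx .$$

**Part (b).** Let $\psi$ be smooth, even, supported in $[-1,1]$ and equal to one near zero. The function $x\mapsto\frac2\pi\int_0^\infty\psi(t)\sin(tx)\,dt/t$ has limits $\pm1$ and a Schwartz derivative. It thus differs from $\operatorname{sgn}x$ by at most $C/(1+x^2)$. Esseen's inequality [18] and (B1) give
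$$\sup_x\mathbb P(|a\cdot w-x|\le1/T)\le\frac CT\int_0^T|\varphi_w|\le\frac CT .$$
Summing over intervals of length $1/T$, we obtain
$$\mathcal E(w)=\frac12-\frac1\pi\int_0^T\psi(t/T)\operatorname{Im}\varphi_w(t)\,\frac{dt}t+O(1/T).$$
The same formula, with the same $T$, holds for the census. Note that $1/T=o(\sigma^2)+O((2\theta)^{-\ell})$.

Subtract the two formulas. By (B1), the range $t\ge\sigma^{-1/4}$ contributes $o(\sigma^2)$. In the other range, Taylor's formula and Lemmas 1(a) and 2 give
$$\varphi_w(t)-\mathbb Ee^{itc_\ell}=-\frac{t^2}2\sum_jq_j(w)\,\mathbb E[X_{v_j}^2e^{itc_\ell}]+O(t^3\sigma^3),$$
where $v_j$ is any vertex of depth $j$. The remainder integrates to $O(\sigma^{9/4})$. By (B2) and Lemma 2, the resulting coefficient of $q_j(w)$ tends to $\pi_j/2$, uniformly in $j$. This proves (1). ∎

## Appendix C: Cavity estimates at all sample sizes

Put
$$D=\lambda+PM,\qquad\beta=\|MD^{-1}\|,\qquad d=\operatorname{Tr}(M^2D^{-2}),\qquad n=d/\beta^2 .$$
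The ratio $n$ is the effective number of fluctuating modes. We have $M\preceq\beta D$, $P\beta\le1$ and $Pd\le1/\lambda$, as well as
$$\beta\asymp\frac1{P+P_\circ},\qquad n\asymp\sum_{j<\ell}2^j\Big(\frac{P+P_\circ}{P+P_\circ r^j}\Big)^2 .\tag{C1}$$
Thus $n\to\infty$ exactly when $r\le\sqrt2$ or $s=\infty$.

Write $z^\nu=a^\nu\cdot\hat w$, $g^\nu=-V'(z^\nu)$ and $H=\nabla^2F(\hat w)$, and let $c^\nu$ be the normalized census of sample $\nu$. Stationarity gives
$$\lambda\hat w=\sum_\nu g^\nu a^\nu,\qquad\lambda\hat m=P_\circ^{-1}\sum_\nu g^\nu c^\nu .\tag{C2}$$

**Lemma 4.** *The bounds $\|\hat w\|_M\le C$ and $H\succeq D/C$ always hold if $P\le P_\circ$. Otherwise they hold with probability at least $1-Ce^{-P/C}$.*

*Proof.* The inequality $F(\hat w)\le F(0)$ gives $\|\hat w\|^2\le CP$. This settles the case $P\le P_\circ$, where $P\|M\|\le C$.

Flipping both root edges maps $a$ to $-a$ and changes probabilities by a bounded factor. With Lemma 1(a) and the Paley–Zygmund inequality, this gives a constant $p_0>0$ such that $\mathbb P(a\cdot u\le-1/2)\ge3p_0$ whenever $\|u\|_M=1$.

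Let $\mathcal U=\{u:\|u\|_M\le1,\ \|u\|^2\le\epsilon_0P\}$. Let $f$ be a fixed bounded Lipschitz function with $f(0)=0$. Since $\|a\|=1$, symmetrization and contraction [19] give
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1P\sum_\nu f(a^\nu\cdot u)-\mathbb Ef(a\cdot u)\Big|\le C_f\sqrt{\epsilon_0}.$$
Apply this, together with the bounded-differences inequality, to Lipschitz approximations of two indicators. For a large constant $z_0$ and a small $\epsilon_0$, the following then hold for all $u\in\mathcal U$, with probability at least $1-Ce^{-P/C}$:

- (i) at most $p_0P$ samples have $|a^\nu\cdot u|>z_0$;
- (ii) if $\|u\|_M=1$, at least $2p_0P$ samples have $a^\nu\cdot u\le-1/4$.

If $\hat w/\|\hat w\|_M\notin\mathcal U$, then $\|\hat w\|_M^2\le\|\hat w\|^2/(\epsilon_0P)\le C$. Otherwise, (ii) and the bound $V(z)\ge|V'(0)z|$ for $z<0$ give $PV(0)\ge p_0P|V'(0)|\,\|\hat w\|_M/2$. In both cases $\hat w/C\in\mathcal U$. By (i), all but $p_0P$ of the margins are then bounded by a constant.

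Now let $\|u\|_M=1$. If $u\notin\mathcal U$, then $u^\top Hu\ge\lambda\epsilon_0P$. If $u\in\mathcal U$, at least $p_0P$ samples have both a bounded margin and $|a^\nu\cdot u|\ge1/4$, so $u^\top Hu\ge P/C$. Hence $H\succeq PM/C$, and also $H\succeq\lambda$. ∎

When $P>P_\circ$, we have $N\le P^C$. Every variable estimated below is then at most a power of $P$ times the bound claimed for it. The exceptional event of Lemma 4 therefore does not affect these estimates, and we ignore it.

Let $w'$, $H'$, $m'$ and $q'$ be the minimizer, Hessian and order parameters without sample 1. Write $a=a^1$, let $\mathbb E_1$ average over this sample alone, and set
$$h'=a\cdot w',\qquad\chi'=\operatorname{Tr}MH'^{-1},\qquad\tilde\chi=a^\top H'^{-1}a.$$
We decompose
$$\delta=\hat w-w'=\tilde\delta+e,\qquad\tilde\delta=G_{\tilde\chi}(h')\,H'^{-1}a .$$

**Lemma 5.** *We have $\|e\|_D\lesssim\sqrt{\beta Pd}$ and $\|\delta\|_M\lesssim\sqrt d$. If $u$ depends only on the other samples and $\|u\|_{D^{-1}}\lesssim t$, then $u\cdot\delta\lesssim t\sqrt\beta$. Finally, with errors in $L^2$,*
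$$g^1=G_{\chi'}(h')+O(\sqrt d),\qquad z^1=h'+\chi'G_{\chi'}(h')+O(\sqrt d).\tag{C3}$$

*Proof.* We have $\|\tilde\delta\|\le L/\lambda$, and $\|\delta\|\le L/\lambda$ by strong convexity. Since $V''(z+t)\le e^{L|t|}V''(z)$ and $\|a^\nu\|=1$, the Hessian of $F$ is at least $H'/C$ on the ball of radius $L/\lambda$ around $w'$.

Put $V''_\nu=V''(a^\nu\cdot w')$. The definition of $G$ cancels the linear terms in the gradient at $w'+\tilde\delta$, which leaves
$$\nabla F(w'+\tilde\delta)=\sum_{\nu\ge2}t_\nu a^\nu,\qquad|t_\nu|\le CV''_\nu\,(a^\nu\cdot\tilde\delta)^2 .$$
The Hessian bound and the Cauchy–Schwarz inequality give
$$\|e\|_{H'}^2\le C\Big\|\sum_\nu t_\nu a^\nu\Big\|_{H'^{-1}}^2\le C\sum_\nu\frac{t_\nu^2}{V''_\nu}\le C\sum_\nu V''_\nu\,(a^\nu\cdot H'^{-1}a)^4 .$$
By Lemma 1(a), every conditional $L^k$ norm of the last sum is at most $C_k\sum_\nu V''_\nu\|H'^{-1}a^\nu\|_M^4$. Lemma 4 gives $\|H'^{-1}a^\nu\|_M^2\le C\beta$.

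Split $M=M_>+M_<$ according to whether its eigenvalues exceed $1/P$. Then
$$\begin{aligned}\sum_\nu V''_\nu\|H'^{-1}a^\nu\|_M^2&=\operatorname{Tr}MH'^{-1}(H'-\lambda)H'^{-1}\\&\le\operatorname{Tr}M_>H'^{-1}+C\sum_\nu a^{\nu\top}M_<a^\nu\\&\lesssim\operatorname{Tr}M_>D^{-1}+P\operatorname{Tr}M_<^2\le CPd .\end{aligned}$$
This proves the bound on $e$.

Next, Lemma 1(a) and $H'\succeq D/C$ give $\|\tilde\delta\|_M\lesssim\sqrt d$ and $u\cdot\tilde\delta\lesssim t\sqrt\beta$. The remainder obeys the same bounds, because $\|e\|_M\le\sqrt\beta\,\|e\|_D$ and $|u\cdot e|\le\|u\|_{D^{-1}}\|e\|_D$.

Finally, $z^1=h'+\tilde\chi G_{\tilde\chi}(h')+a\cdot e$, with $a\cdot e\lesssim\sqrt d$. Lemma 1(b) gives $\|\tilde\chi-\chi'\|_{L^2}\le C\sqrt d$, and (C3) follows. ∎

Let $Y$ be a symmetric function of the samples with values in a Euclidean space, and let $Y'$ not depend on sample 1. The Doob martingale increments of $Y$ have $L^k$ norm at most $2\|Y-Y'\|_{L^k}$. Burkholder's inequality therefore gives
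$$\|Y-\mathbb EY\|_{L^k}\le C_k\sqrt P\,\|Y-Y'\|_{L^k}\qquad(k\ge2).\tag{C4}$$

**Lemma 6.** *Let $A$ be deterministic, symmetric and of bounded norm, and let it commute with $M$. Then*
$$\hat m-\mathbb E\hat m\lesssim\sqrt P\beta,\qquad\hat q\lesssim Pd,\qquad\mathbb E\,q_j(\hat w)\le C2^jP\beta^2,$$
$$\mathbb E\,\Lambda(A\hat w_\perp)\le C\frac{(Pd)^2}n,\qquad\operatorname{Var}\hat q\le C(Pd)^2\Big(\frac1n+\frac1P\Big).$$
*The same bounds hold for $w'$.*

*Proof.* Exchanges of subtrees preserve the law of $\hat w$, so $\mathbb E\hat w_\perp=0$. Equation (C4) and Lemma 5 give $\|\hat w_\perp\|_M\lesssim\sqrt{Pd}$. For deterministic $u$, they also give
$$u\cdot(\hat w-\mathbb E\hat w)\lesssim\sqrt{P\beta}\,\|u\|_{D^{-1}}.$$
The choices $u=b_0$ and $u=\sqrt{M_j}\,e_v$ satisfy $\|u\|_{D^{-1}}^2\le\beta$, and yield the bounds on $\hat m$ and $q_j$. The bound on $\Lambda$ follows from
$$\sum_v\|b_v\|_{D^{-1}}^4\le\sum_{v,v'}(b_v^\top D^{-1}b_{v'})^2=d.$$

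Replacing $P$ by $P-1$ changes $D$ by a bounded factor, so these bounds apply to $w'$. Finally,
$$\hat q-q'=2(Mw'_\perp)\cdot\delta+\|\delta_\perp\|_M^2\lesssim\beta\sqrt{Pd}+d,$$
because $\|Mw'_\perp\|_{D^{-1}}^2\le\beta q'$. Applying (C4) bounds the variance. ∎

In Appendices D and E we let $P\to\infty$. The means $\mathbb E\hat m$ and $\mathbb E\hat q$ are bounded, so we pass to a subsequence along which they converge to some $m$ and $q$. By Lemmas 5 and 6, $\hat m$ and $m'$ then tend to $m$ in $L^2$.

## Appendix D: Away from the proportional regime

Let $\alpha\in\{0,\infty\}$, with $\chi=1/\lambda$ and $\chi=0$ respectively. We first check that $Pd\to0$ and $\chi'\to\chi$.

If $\alpha=\infty$, both $Pd$ and $\chi'$ are at most $CN/P$. If $\alpha=0$, then
$$0\le1/\lambda-\chi'\le C\operatorname{Tr}M_>+C\sum_\nu a^{\nu\top}M_<a^\nu.$$
Both the mean of this bound and $Pd$ are at most $C\operatorname{Tr}[M\min(1,PM)]$. This tends to zero by dominated convergence, since $\rho$ has a finite mean.

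In particular $q=0$. Setting $g_0^\nu=G_\chi(mc^\nu)$, Eq. (C3) gives $g^1-g_0^1\to0$ in probability.

Let $K=-\mathbb E[G'_\chi(mc_\ell)\,a_\perp a_\perp^\top]$. By Lemma 2, $Ke_v=\kappa_{j,\ell}M_je_v$, where $\kappa_{j,\ell}=-\mathbb E[G'_\chi(mc_\ell)X_v^2]$. We have $\kappa_{j,\ell}\asymp1$, because $-G'_\chi$ is bounded below on compact sets and $c_\ell,X_v\lesssim1$. We claim that
$$\mathbb E\|\hat w_\perp-S\|_M^2=o(Pd),\qquad S=(\lambda+PK)^{-1}\sum_\nu g_0^\nu a_\perp^\nu .\tag{D1}$$

By (C2),
$$R:=(\lambda+PK)(\hat w_\perp-S)=\sum_\nu R_\nu,\qquad R_\nu=(g^\nu-g_0^\nu)a_\perp^\nu+K\hat w_\perp .$$
For random vectors, use the Hilbert norm $|u|_*^2=\mathbb E\|D^{-1}u\|_M^2$. Since $\kappa_{j,\ell}\asymp1$, it suffices to show that $|R|_*^2=o(Pd)$.

The vector $R'=(\lambda+PK)w'_\perp-\sum_{\nu\ge2}g_0^\nu a_\perp^\nu$ is independent of sample 1. We have $\|D^{-1}a\|_M\lesssim\sqrt d$ and $\|D^{-1}Ku\|_M\le C\beta\|u\|_M$. Lemmas 5 and 6 thus give
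$$|R-R'|_*=O(\sqrt d),\qquad|R_1|_*=o(\sqrt d)+O(\beta\sqrt{Pd})=o(\sqrt d).$$

The conditional mean of $R_1$ is much smaller. Put $\xi=a\cdot w'_\perp\lesssim\sqrt{Pd}$. By (C3),
$$g^1=G_{\chi'}(m'c^1)+G'_\chi(mc^1)\,\xi+f,\qquad\|f\|_{L^2}=o(\sqrt{Pd}).$$
Indeed, apart from a term $O(\sqrt d)$ in $L^2$, the remainder $f$ is at most
$$C|\xi|\min\big(1,\ |\xi|+|\chi'-\chi|+|m'-m||c^1|\big).$$
By Lemma 2, functions of $c^1$ do not contribute to $\mathbb E_1[(g^1-g^1_0)a_\perp]$. The term linear in $\xi$ contributes $-Kw'_\perp$. Hence
$$\mathbb E_1R_1=\mathbb E_1[fa_\perp]+K\,\mathbb E_1\delta_\perp.$$
The Cauchy–Schwarz inequality gives $\|D^{-1}\mathbb E_1[fa_\perp]\|_M\le\beta(\mathbb E_1f^2)^{1/2}$. Since $P\beta\le1$, we get $|\mathbb E_1R_1|_*=o(\sqrt{d/P})$.

By exchangeability,
$$|R|_*^2=P\langle R-R',R_1\rangle_*+P\langle R',\mathbb E_1R_1\rangle_*\le o(Pd)+\big(|R|_*+C\sqrt d\big)\,o(\sqrt{Pd}).$$
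This proves (D1).

## Appendix E: The proportional regime

Let $0<\alpha<\infty$, so that $\beta\asymp d\asymp1/N$ and $n\asymp N$. By Lemmas 6 and 1(c), the law of $(c^1,h')$ given the other samples converges in probability to that of $(c,h)$, where $h=mc+\sqrt q\,\zeta$. All variables averaged below are bounded in $L^2$, so terms that vanish in probability also vanish in mean.

**Stability of the Hessian.** Write $H=H''+V''(z^1)aa^\top$. Lemma 5 with $u=a^\nu$ gives
$$\mathbb E\max_{\nu\ge2}|a^\nu\cdot\delta|^4\le CP\beta^2\to0.$$
The weights in $H''$ and $H'$ thus agree up to a uniform factor $1+o(1)$, and $\|H''^{-1}-H'^{-1}\|\to0$. Recall that $\operatorname{Tr}M=1$ and $\|M\|\to0$. For deterministic $Q$ of bounded norm, the Sherman–Morrison formula and Lemma 1(b) give
$$\operatorname{Tr}MQH^{-1}=\operatorname{Tr}MQH'^{-1}+o(1)=a^\top QH'^{-1}a+o(1).\tag{E1}$$

**Concentration of the susceptibility.** Put $\hat\chi=\operatorname{Tr}MH^{-1}$, and consider the training loss
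$$\mathcal L=\frac1P\sum_\nu V(z^\nu)=\frac1P\Big(\min F-\frac\lambda2\|\hat w\|^2\Big).$$
Adding sample 1 changes $\min F$ by at most $V(h')\lesssim1$. By Lemma 5, it changes $\|\hat w\|^2$ by $2w'\cdot\delta+\|\delta\|^2\lesssim1$. By (C4), along a further subsequence, $\mathcal L$ tends in $L^2$ to a constant $\mathcal L_0$.

The function $U(x)=\mathbb EV(h+xG_x(h))$ is Lipschitz and strictly decreasing on $[0,1/\lambda]$, since $\partial_x(xG_x)=G_x/(1+xV'')>0$. For Lipschitz $f$, exchangeability, (C3) and (E1) give
$$\mathbb E[f(\hat\chi)\mathcal L]=\mathbb E[f(\chi')V(z^1)]+o(1)=\mathbb E[f(\hat\chi)U(\hat\chi)]+o(1).$$
Taking $f=U-\mathcal L_0$ shows that $U(\hat\chi)\to\mathcal L_0$ in $L^2$. Hence $\hat\chi$ and $\chi'$ converge in probability to a constant $\chi$. We define $\Gamma$ and $\kappa$ from this triple $(m,q,\chi)$.

**The equation for $\chi$.** Put $\bar H=\lambda+P\kappa M$. Let $Q$ be deterministic, of bounded norm, and commuting with $M$. Start from the identity
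$$\operatorname{Tr}Q=\lambda\operatorname{Tr}QH^{-1}+\sum_\nu V''(z^\nu)\,a^{\nu\top}QH^{-1}a^\nu .$$
By the Sherman–Morrison formula and (E1), the term $\nu=1$ equals $-G'_\chi(h')\operatorname{Tr}MQH'^{-1}+o(1)$. Averaging yields
$$P^{-1}\operatorname{Tr}Q=P^{-1}\,\mathbb E\operatorname{Tr}(Q\bar HH^{-1})+o(1).\tag{E2}$$
The choice $Q=PM\bar H^{-1}$ gives $\chi=\lim\operatorname{Tr}M\bar H^{-1}$. This is the second equation of (2).

**The equation for $q$.** Let $A$ equal $PM\bar H^{-1}$ on $\mathbf 1^\perp$ and vanish on $\mathbf 1$, so that $\|A\|\le1/\kappa$. By (C2),
$$\frac\lambda P\,\mathbb E[\hat w^\top A\hat w]=\mathbb E[g^1\,a\cdot Aw']+\mathbb E[g^1\,a\cdot A\delta].$$

By Lemma 6, we can apply Lemma 1(c) to linear combinations of $w'_\perp$ and $Aw'$. Given the other samples, the pair $(a\cdot w'_\perp,\ a\cdot Aw')$ is therefore asymptotically Gaussian and independent of $c^1$. Gaussian integration by parts shows that the first term is
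$$-\kappa\,\mathbb E[w'^\top MAw']+o(1)=-\kappa\,\mathbb E[\hat w^\top MA\hat w]+o(1).$$

By Lemma 5 and (E1), the second term is $\Gamma\,\mathbb E\operatorname{Tr}MAH^{-1}+o(1)$. By (E2) with $Q=A^2$, this equals $\Gamma P^{-1}\operatorname{Tr}A^2+o(1)$.

Since $\hat w^\top A(\lambda/P+\kappa M)\hat w=\hat q$, we obtain $q=\Gamma\lim P^{-1}\operatorname{Tr}A^2$. This is the third equation of (2).

## Appendix F: Proofs of the learning curves

**The signal equation.** In all regimes with $P\to\infty$, Eq. (C3) and Appendices D and E give $\mathbb E[g^1c^1]\to J$. By (C2),
$$\lambda\,\mathbb E\hat m=(P/P_\circ)(J+o(1)).$$
This yields the first equation of (2), so the system has a solution.

At fixed $(q,\chi)$, $J$ is strictly decreasing in $m$ and positive at $m=0$. Hence $m>0$ if $s>0$, and $J>0$ if $s<\infty$. It follows that $\mathbb E\hat m\sim m_\ell\asymp P\beta$. Lemma 6 then gives $\hat m/m_\ell\to1$.

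**Uniqueness.** For $\alpha\in\{0,\infty\}$, uniqueness follows from the monotonicity just noted. For $0<\alpha<\infty$, we use convexity in the spirit of Refs. [10,20].

To a solution of (2), attach the quantities
$$g=G_\chi(h),\qquad z=h+\chi g,\qquad t=\sqrt{\alpha\Gamma},\qquad k=\alpha\kappa,\qquad u(\mu)=\frac{t\mu}{\lambda+k\mu}.$$
They satisfy
$$\int u\,d\rho=t\chi,\quad\int u^2d\rho=q,\quad\frac{\lambda u}\mu=t-ku,\quad\mathbb E[cg]=0,\quad\alpha\mathbb E[\zeta g]=-k\sqrt q.$$
Write $[\![\,\cdot\,]\!]$ for the difference of a quantity between two solutions. The Cauchy–Schwarz inequality, applied once to $u$ and once to $g$, gives
$$\lambda\int\frac{[\![u]\!]^2}\mu\,d\rho\ \le\ [\![t]\!]\,[\![t\chi]\!]-[\![\sqrt q]\!]\,[\![k\sqrt q]\!]\ \le\ \alpha\,\mathbb E\big([\![g]\!]\,[\![z]\!]\big).$$
The right side is nonpositive, because $g=-V'(z)$. By strict convexity, the two solutions share $u$, $z$ and $g$. They therefore share $t$, $q$, $\chi$ and $m$. All subsequential limits thus coincide.

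*Proof of Theorem 1.* Here $n\to\infty$. We first show that
$$\mathbb E\hat q\sim m_\ell^2\sigma_\ell^2\asymp Pd.$$
For $0<\alpha<\infty$, this is Appendix E. Otherwise, Lemma 2 gives
$$\mathbb E\|S\|_M^2=P\sum_{j<\ell}\frac{2^jM_j^2\;\mathbb E[G_\chi(mc_\ell)^2X_{v_j}^2]}{(\lambda+P\kappa_{j,\ell}M_j)^2}.$$
Any fixed number of levels contributes $O(P\beta^2)=o(Pd)$. On the other levels, Lemma 2 allows us to replace the two averages by $\Gamma$ and $\kappa$. The claim then follows from (D1).

Lemma 6 now gives $\hat q/\hat m^2\sim\sigma_\ell^2\asymp n/P$ in probability. We may assume that $\sigma_\ell$ converges in $[0,\infty]$.

If the limit is positive, we use $\Lambda(\hat w_\perp)/\hat q^2\to0$, which follows from Lemma 6. Lemma 1(c), applied to $\hat w_\perp/\sqrt{\hat q}$, gives $\mathcal E(\hat w)=\Psi(\sigma_\ell)+o(1)$. Since $\mathcal E(\mathbf 1)\to\Psi(0)$ and $\Psi$ is strictly increasing, (4) follows.

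If the limit is zero, apply (1) to $\hat w/\hat m$. By Lemma 6, $q_j(\hat w)/\hat q\to0$ for every fixed $j$. Since $\pi_j\to p'(0)$,
$$\Delta=(1+o(1))\,p'(0)\sigma_\ell^2/2+O((2\theta)^{-\ell}).$$
This is (4), by Proposition 3(a).

Finally, the term $j=\ell-1$ in (C1) shows that $n/P\ge\min(r^{-\ell},N/P)/C$. Since $r<2\theta$, the last assertion follows. ∎

*Proof of Theorem 2.* Here $d\asymp P_\circ^{-2}$ and $\hat m\sim JP/(\lambda P_\circ)$, so $P\hat q/\hat m^2$ is tight. Also $P\le CP_\circ\le Cr^\ell=o((2\theta)^\ell)$. By (1) and (D1),
$$P\Delta=\frac P{2m_\ell^2}\sum_j\pi_jq_j(S)+o(1)$$
in probability, where
$$q_j(S)=\frac{M_j^2}{(\lambda+P\kappa_{j,\ell}M_j)^2}\sum_{\text{depth}(v)=j}\Big(\sum_\nu g_0^\nu X_v^\nu\Big)^2 .$$
For finitely many vertices, the sums $P^{-1/2}\sum_\nu g_0^\nu X_v^\nu$ converge to independent centered Gaussians of variances $\Gamma_j$. This follows from Lyapunov's central limit theorem and Lemma 2. Moreover, $P_\circ M_j\to\gamma r^{-j}$ and $\kappa_{j,\ell}\to\kappa_j$.

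The levels beyond $j_0$ contribute at most $C\sum_{j>j_0}(2/r^2)^j$ in $L^1$, uniformly in $\ell$. This proves (6). Since $\pi_j\to p'(0)>0$, some coefficient is nonzero, so the limit has a density. ∎

*Proof of Theorem 3.* For $\nu\ne\nu'$, we have $\mathbb E(a^\nu\cdot a^{\nu'})^2=\operatorname{Tr}M^2\to0$. By (C2), $z^\nu=g^\nu/\lambda+o(1)$. Hence every $g^\nu$ tends in probability to the same constant, $G_{1/\lambda}(0)>0$.

Suppose $r\le\sqrt2$. Then $d\asymp\operatorname{Tr}M^2$ and $n\to\infty$. The forms $a_\perp^{\nu\top}Ma_\perp^{\nu'}$ have variance at most $C\operatorname{Tr}M^4=o(d^2)$, using Lemma 1(b) when $\nu=\nu'$. Their mean is of order $d$ for $\nu=\nu'$, and zero otherwise. So $\hat q\asymp d$, while $\hat m\lesssim\beta=o(\sqrt d)$ by (C2). Lemmas 6 and 1(c) give $\mathcal E(\hat w)\to1/2$.

Suppose $r>\sqrt2$. As observed in Ref. [4], $P_\circ\,a^\nu\cdot a^0$ is the normalized census of a broadcast tree with edge mean $\theta^2$. It is a martingale, and converges in $L^2$ since $2\theta^4>1$. A positive deterministic multiple of $\hat w\cdot a^0$ therefore tends to $W=\sum_\nu W^\nu$. The convergence of the error follows once we show that $\mathbb P(W=0)=0$.

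Condition on the spins at depth $j$ in all $P+1$ trees. Then $r^jW$ is a sum of $2^j$ independent variables, each distributed as one of the signed sums $\sum_\nu\pm W^\nu$. None of these finitely many laws is degenerate, because the conditional mean of such a sum given the first generation is not constant. By the Kolmogorov–Rogozin inequality [18], the atoms of $W$ have mass $O(2^{-j/2})$. Since $j$ is arbitrary, $W$ has no atoms.

Flipping both root edges of every training tree preserves null sets and maps $\mathcal E_P$ to $1-\mathcal E_P$. A constant $\mathcal E_P$ would thus equal $1/2$. Now condition on the training trees having no flip in their first $j$ generations. Then $\theta^jW/P$ differs from the normalized depth-$j$ census of the test tree by $O(r^{-j/2})$ in $L^2$. As $j\to\infty$, the conditional mean of $\mathcal E_P$ therefore tends to $\Psi(0)<1/2$. So $\mathcal E_P$ is not constant. ∎

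*Proof of the Corollary.* Theorems 1 and 2 and Proposition 3(a) give $|\Delta|\asymp\min(1,n/P)$. By (C1), $n\asymp P_\star$ for $P\le P_\circ$, and $n\asymp N$ for $P\ge N$. In between, with $x=P/N\in[r^{-\ell},1]$,
$$\frac nP\asymp\frac1x\sum_{k=1}^\ell2^{-k}\min(1,xr^k)^2\asymp\phi_r(x).$$
For $0<\alpha<\infty$, Eq. (2) gives $q>0$. Hence $\Delta\to\Psi(\sqrt q/m)-\Psi(0)>0$. ∎
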